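\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\def\x{{\mathbf{x}}} \def\y{{\mathbf{y}}} \def\z{{\mathbf{z}}}
\def\va{{\mathbf{a}}} \def\vb{{\mathbf{b}}} \def\vu{{\mathbf{u}}} \def\vv{{\mathbf{v}}}
\def\A{{\mathbf{A}}} \def\B{{\mathbf{B}}} \def\C{{\mathbf{C}}} \def\D{{\mathbf{D}}}
\def\mE{{\mathbf{E}}} \def\F{{\mathbf{F}}} \def\G{{\mathbf{G}}} \def\mH{{\mathbf{H}}}
\def\I{{\mathbf{I}}} \def\M{{\mathbf{M}}} \def\mO{{\mathbf{O}}} \def\mP{{\mathbf{P}}}
\def\Q{{\mathbf{Q}}} \def\R{{\mathbf{R}}} \def\mS{{\mathbf{S}}} \def\mT{{\mathbf{T}}}
\def\U{{\mathbf{U}}} \def\V{{\mathbf{V}}} \def\W{{\mathbf{W}}}
\def\X{{\mathbf{X}}} \def\Y{{\mathbf{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
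\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\regret}{\mathrm{regret}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{On the Memory Required for Logarithmic Regret in Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Principal Component Analysis a learner predicts a $k$-dimensional subspace of $\reals^d$ before seeing each of $N$ data points. Following the leader gives logarithmic regret on every sequence whose running empirical covariance keeps an eigengap, but it stores a $d\times d$ matrix. In linear memory the worst-case rate $\tilde O(\sqrt N)$ was recently attained, while poly-logarithmic regret is known only for data with a stochastic component, as in Garber's adversarially-perturbed spiked-covariance model. \textit{How much memory does poly-logarithmic regret require when the eigengap is all that we know?}

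We answer this question up to logarithmic factors. For oblivious sequences with effective rank $r$ and a small constant relative eigengap, the answer is $dk+r^2$ bits. We give an algorithm with $\tilde O(dk+r^2)$ bits whose regret is poly-logarithmic in $N$. It needs no stochastic model and no warm start, and its memory is near-linear whenever $r\le\sqrt{dk}$. Conversely, for every $\epsilon>0$ there is a constant relative gap at which every algorithm with $o(dk+r^2)$ bits has regret $\Omega((N/r)^{1/2-\epsilon})$, so that the gap is almost of no help. In particular, logarithmic regret can require $\Omega(d^2)$ bits, even for one component and an oblivious adversary.
\end{abstract}

\section{Introduction}
Nonconvex gradient methods for Principal Component Analysis (PCA) are popular largely because they store little more than their output. It is natural to ask what this economy costs when the data is not drawn from a fixed distribution. The standard framework for this question is Online PCA \cite{WK08,NKW16}. On round $t\in[N]$ the learner predicts a rank-$k$ orthogonal projection $\W_t$, observes a vector $\x_t\in\reals^d$ with $\|\x_t\|\le1$, and gains $\x_t^\top\W_t\x_t$. Writing $\mS_t:=\sum_{s\le t}\x_s\x_s^\top$, and $\lambda_1\ge\lambda_2\ge\dots$ for eigenvalues,
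\[
\regret:=\sum_{j=1}^k\lambda_j(\mS_N)-\sum_{t=1}^N\x_t^\top\W_t\x_t .
\]
Throughout, the sequence is \textit{oblivious}: it is fixed before the learner draws its random bits.

Garber \cite{Garber19} proved two bounds in linear memory, for $k=1$ and from a warm start. His data consists of i.i.d.\ vectors with a gapped covariance plus bounded adversarial perturbations. The first bound is $\tilde O(\sqrt N)$, and the second is poly-logarithmic in $N$. For the first, the data model has turned out to be unnecessary: Buzaglo, Garber, Hazan and Shamir \cite{BGHS26} obtain $\tilde O(\sqrt N)$ regret in linear memory on every oblivious sequence.

The second bound does need an assumption, since the minimax regret is of order $\sqrt N$. With quadratic memory, a deterministic one is enough. If the eigengap of $\mS_t$ grows linearly in $t$, then predicting the leading eigenspace of $\mS_{t-1}$ has regret $O(\log N)$. This condition is much weaker than the model of \cite{Garber19}, in which every short block of the stream has its own gap and points in roughly the same direction. A gap in $\mS_t$ allows stretches of length proportional to $t$ on which the data has no gap, or favors another subspace altogether. We are led to ask:
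\begin{center}
\textit{How much memory is needed to turn an eigengap into logarithmic regret?}
\end{center}

Let $r$ be the effective rank of the data, $\trace(\mS_t)/\lambda_1(\mS_t)$, and take $k=1$ for the moment. The results above suggest the answer $d$. Another candidate is $dr$, the cost of sketching the covariance to within its gap. We show that, up to logarithmic factors, the answer is
\[
d+r^2 .
\]
With this much memory we obtain poly-logarithmic regret on every gapped sequence (Theorem \ref{thm:upper}). With a small constant fraction of it, every algorithm has regret nearly $\sqrt{N/r}$ on some gapped sequence (Theorem \ref{thm:lower}). Thus Garber's fast rate survives the removal of the stochastic model, in near-linear memory, up to effective rank about $\sqrt d$ and no further. Both theorems hold for $k$ components, with $dk$ in place of $d$.

\subsection{Related work}
Algorithms for worst-case Online PCA that are based on the semidefinite relaxation store a $d\times d$ matrix \cite{WK08,NKW16,AL17,CDST19}. Besides \cite{Garber19}, linear-memory guarantees under an eigengap are known for data in random order \cite{GKL20}. On general sequences, gradient ascent on the sphere (Oja's algorithm) fails with any fixed step size \cite{Zheng26} and succeeds with a random one \cite{BGHS26}. The latter work is the closest to ours, and we use its algorithm as a subroutine. Its bounds do not improve in the presence of a gap. Fast rates for following the leader under conditions on the running sums are studied in \cite{HLGS17}, without memory constraints.

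Frequent Directions \cite{GLPW16} approximates $\mS_t$ to within $t/r$ in spectral norm using $O(dr)$ numbers, which is essentially optimal for that task. Price and Xun \cite{PX24} study the memory needed to estimate the leading eigenvector of an adversarial stream. Lower bounds for estimation do not transfer to regret, since an online learner can earn more than the leading eigenvector without ever finding it.

Our algorithm solves an eigenvector problem in a sketch and then lifts the solution using later data. The idea of repeating such steps to reach high accuracy comes from dual random projection \cite{ZMJYZ13} and the iterative Hessian sketch \cite{PW16}. Those methods revisit the same data, whereas each of our steps sees new data. We also use the Prod forecaster \cite{CMS07} and standard sketching estimates \cite{AC09,CNW16}.

Our lower bound rests on the difficulty of solving linear equations in small memory \cite{DKS19,SSV19}. Sharan, Sidford and Valiant \cite{SSV19} asked whether $\Omega(d\log(1/\epsilon))$ Gaussian equations are needed to reach accuracy $\epsilon$, and this was recently proved for learners with $O(d^2)$ bits \cite{OpenAI26}. Lemma \ref{lem:spread} is a version of that result in the form we need, with equations arriving in batches and an exponentially small success probability. We prove it in full but claim no novelty for it. The new part of the lower bound is a gapped stream that converts limited precision into polynomial regret.

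\section{Assumptions and Results}

\subsection{Sequences with an Eigengap}
We take $1\le k<d$ and $N\ge3$, and write $\gap(\M):=\lambda_k(\M)-\lambda_{k+1}(\M)$.

\begin{assumption}[Gapped sequence]\label{ass:gap}
Let $r,\kappa\ge1$ and $n_0\in[N]$. The vectors $\x_1,\dots,\x_N$ have norm at most $1$, and for all $n_0\le t\le N$,
\[
\lambda_1(\mS_t)\le\frac tr\qquad\text{and}\qquad\gap(\mS_t)\ge\frac{t}{\kappa r}.
\]
\end{assumption}

The relative gap $\gap(\mS_t)/\lambda_1(\mS_t)$ is then at least $1/\kappa$, and we think of $\kappa$ as a constant. For unit vectors the effective rank lies between $r$ and $\kappa r$. Comparing traces shows that $k\le\kappa r$. Under this assumption, following the leader has regret $O(kn_0/r+\kappa r\log N)$ by the usual stability argument.

\paragraph{Connection with the perturbed spiked-covariance model:} in \cite{Garber19} the stochastic part has covariance $\Q$, and the perturbations have norm at most $V$, where $\gap(\Q)\ge\sqrt3V^2$. Scale the data to have norm at most $1$. For perturbations fixed in advance, $\mS_t/t$ is with high probability $\Q$, plus a positive semidefinite matrix of norm at most $V^2$, plus a vanishing error. So Assumption \ref{ass:gap} holds for a suitable $n_0$, with $r=\Theta(1/\lambda_1(\Q))$ and $\kappa=O(\lambda_1(\Q)/\gap(\Q))$.

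\paragraph{Memory:} an algorithm \textit{uses $b$ bits} if the state that it carries from one round to the next is a string of $b$ bits. Its prediction is a measurable function of this state, the round number and its random bits. The next state may also depend on $\x_t$. The lower bound allows unlimited computation within a round and a random string that can be re-read for free. Our algorithm needs neither.

\subsection{Algorithm and Regret Bound}
We write $\A\bullet\B=\trace(\A^\top\B)$. Our subroutine, the \textit{base learner}, is Oja's iteration. It starts from a uniformly random $k$-dimensional subspace and draws a step size $\eta>0$ once. After seeing a gain matrix $\A_t$, it replaces its subspace by the image under $\I+\eta\A_t$.

\begin{fact}[{\cite[Theorems 3 and 2]{BGHS26}}]\label{fact:base}
For each horizon $n\le N$ there is a law for $\eta$ such that, for every oblivious sequence $0\preceq\A_t\preceq\I$, the projections $\W_t$ predicted by the base learner satisfy
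\[
\E\Big[\max_{\W}\sum_{t=1}^n\A_t\bullet(\W-\W_t)\Big]\le\Lambda\sqrt n,\qquad\Lambda=\Theta\big(k\sqrt{\log d\log N}\big),
\]
where $\W$ ranges over rank-$k$ projections. For $k=1$, an ensemble of $O(\log N\log(2/p))$ such iterations has regret $O(\sqrt{n(\log d\log N+\log(1/p))})$ with probability at least $1-p$.
\end{fact}

Our algorithm works in epochs. In each epoch it holds a rank-$k$ projection $\C$, the \textit{anchor}. Put $\mP=\I-\C$, and for $\theta\in(0,1]$ define
\[
\cL_\theta(\X):=\theta^2\X+(\theta-\theta^2)(\C\X\mP+\mP\X\C),\qquad\cZ_\theta(\W):=\C+\cL_\theta(\W-\C).
\]
The map $\cZ_\theta$ shrinks all predictions towards the anchor. By Lemma \ref{lem:zoom} below, $\cZ_\theta(\W)$ is the mean of a random rank-$k$ projection. Algorithm \ref{alg:local} runs one base learner at each scale in $\Theta:=\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$.

\begin{algorithm}[H]
\caption{Online Gradient Ascent Around an Anchor}\label{alg:local}
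\begin{algorithmic}[1]
\STATE input: anchor $\C$, number of rounds $n$, rate $\mu$
\STATE for each $\theta\in\Theta$, start an independent copy of the base learner and set $\omega_\theta\gets1$
\FOR{$t=1\dots n$}
\STATE let $\W_{t,\theta}$ be the prediction of copy $\theta$, and let $p_{t,\theta}=\omega_\theta/\sum_{\theta'}\omega_{\theta'}$
\STATE draw $\theta\sim p_t$ and predict a random rank-$k$ projection $\W_t$ with mean $\cZ_\theta(\W_{t,\theta})$
\STATE observe $\x_t$, and give each copy $\theta$ the gain matrix $\frac12\I+\frac1{8\theta}\cL_\theta(\x_t\x_t^\top)$
\STATE for each $\theta$, set $\ell_{t,\theta}\gets\x_t^\top(\cZ_\theta(\W_{t,\theta})-\C)\x_t-\mu k\theta^2$ and $\omega_\theta\gets\omega_\theta(1+\mu\ell_{t,\theta})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To define the epochs, let $K=\lceil2\kappa\rceil$. Starting from $N$, repeatedly apply $t\mapsto\lfloor t/K\rfloor$, and let $t_1<\dots<t_T=N$ be the resulting values that are at least $n_0$. Put $t_0=0$. Epoch $i$ consists of the rounds in $(t_{i-1},t_i]$, and its data matrix is $\mE_i:=\mS_{t_i}-\mS_{t_{i-1}}$.

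Anchors are improved using a \textit{sketch} $\Phi\in\reals^{m\times d}$. Take the first $d$ columns of a $\pm1$ Walsh--Hadamard matrix of order $d'\in[d,2d)$, multiply them by independent random signs, sample $m$ rows uniformly with replacement, and divide by $\sqrt m$. If the columns of $\hat\C$ are an orthonormal basis for the range of $\C$, set
\begin{equation}\label{eq:psi}
\Psi:=\begin{pmatrix}\hat\C^\top\\ \Phi\mP\end{pmatrix}\in\reals^{(k+m)\times d}.
\end{equation}
Thus $\Psi$ keeps the coordinates along the anchor exactly and compresses the rest.

\begin{algorithm}[H]
\caption{Online PCA with Sketched Anchors}\label{alg:main}
\begin{algorithmic}[1]
\STATE input: $N,r,\kappa,n_0$
\STATE set $\alpha=1/(2\cdot10^5\kappa^5)$, $\mu=\alpha^2/(4kr)$, and $m=\lceil c\,\kappa^8r\log^2(dN)\rceil$ for a large constant $c$
\STATE let $\C_1,\C_2$ be arbitrary rank-$k$ projections
\FOR{epoch $i=1\dots T$}
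\STATE predict using Algorithm \ref{alg:local} with anchor $\C_i$
\STATE form $\Psi_i$ from $\C_i$ and a fresh sketch, and accumulate $\Psi_i\mE_i\Psi_i^\top$ during the epoch
\STATE if $i\ge2$, also accumulate the $d\times k$ matrix $\Y_i=\mE_i\F_{i-1}$
\STATE at the end, set $\F_i\gets\Psi_i^\top\V_i$, where $\V_i$ holds $k$ leading eigenvectors of $\Psi_i\mE_i\Psi_i^\top$
\STATE if $i\ge2$, let $\C_{i+1}$ be a rank-$k$ projection whose range contains the columns of $\Y_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[poly-logarithmic regret]\label{thm:upper}
On every sequence satisfying Assumption \ref{ass:gap}, Algorithm \ref{alg:main} guarantees
\[
\E[\regret]\le\frac{kn_0}{r}+O\big(\kappa^{10}k^2r\log d\,\log^2N\big).
\]
It stores $O(dk\log N+\kappa^{16}r^2\log^4(dN))$ numbers. Implemented as in Section \ref{sec:bits}, it needs $O(\log(dN\kappa r))$ bits per number.

For $k=1$ and $p\in(0,1)$, in exact arithmetic and with $\mathrm{polylog}(N/p)$ times more memory, the regret is at most $n_0/r+O(\kappa^{10}r\log N(\log d\log N+\log(1/p)))$ with probability at least $1-p$.
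\end{theorem}

For constant $\kappa$, a round takes $\tilde O(dk^2+r^2)$ arithmetic operations. In addition, each of the $O(\log N)$ epochs ends with one eigendecomposition of order $\tilde O(r)$.

\subsection{A Matching Lower Bound}

\begin{theorem}[less memory forces polynomial regret]\label{thm:lower}
For every $\epsilon\in(0,1/2)$ there is a constant $c_\epsilon\ge1$ with the following property. Let $k\le r\le d/9$ and $N\ge3$ be integers with $c_\epsilon r\log N\le N\le e^{r/c_\epsilon}$. For every randomized algorithm that uses at most $(dk+r^2)/c_\epsilon$ bits, there is a sequence satisfying Assumption \ref{ass:gap} with parameters $r$, $\kappa=c_\epsilon$ and $n_0=\lceil c_\epsilon r\log N\rceil$ on which
\[
\E[\regret]\ge\frac1{c_\epsilon}\Big(\frac Nr\Big)^{1/2-\epsilon}.
\]
\end{theorem}

On this same class of sequences, Theorem \ref{thm:upper} gives regret $O(k^2r\log d\log^2N)$ with $(dk+r^2)\cdot\mathrm{polylog}(dN)$ bits. A poly-logarithmic change in memory therefore moves the dependence of the regret on $N$ from $N^{1/2-\epsilon}$ to $\log^2N$. Taking $k=1$ and $r=\lfloor d/9\rfloor$ shows that logarithmic regret needs $\Omega(d^2)$ bits, although linear memory suffices for regret $\tilde O(\sqrt N)$.

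\section{Analysis}
The proof of Theorem \ref{thm:upper} has three steps.
\begin{enumerate}
\item The regret within an epoch is a poly-logarithmic term plus a \textit{small} multiple of the epoch length times the squared error of the anchor. We are free to choose the multiple.
\item The update of the anchor contracts its error, up to a term that measures how far the leading eigenspaces of consecutive epochs are from each other.
\item When these eigenspaces disagree, the best fixed subspace earns less than the sum of the epochs' optima. This shortfall pays for the errors of the anchors.
\end{enumerate}
Theorem \ref{thm:lower} is proved independently, in Section \ref{sec:lower}.

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The \textit{leader} of a symmetric matrix is the projection onto $k$ leading eigenvectors. On rank-$k$ projections we use the metric
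\[
\dist(\U,\W):=\|\U-\W\|_F/\sqrt2=\|(\I-\W)\U\|_F=\sqrt{k-\U\bullet\W}.
\]
Its square is the sum of the squared sines of the principal angles, and $\|\U-\W\|\le\min\{1,\dist(\U,\W)\}$. If $\U$ is the leader of $\M$, then expanding in an eigenbasis of $\M$ gives
\begin{equation}\label{eq:curv}
\M\bullet(\U-\W)\ge\gap(\M)\dist(\U,\W)^2 .
\end{equation}

\subsection{Regret within an epoch}

\begin{lemma}\label{lem:zoom}
Let $\theta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\|\x\|\le1$, then $\cL_\theta(\x\x^\top)$ has nuclear norm at most $\theta$.
\item[(b)] If $\W$ is a rank-$k$ projection, then $\cZ_\theta(\W)$ is a convex combination of rank-$k$ projections, and $k-\C\bullet\cZ_\theta(\W)\le k\theta^2$.
\item[(c)] Let $\U$ be the leader of $\mE\succeq0$, and suppose $s:=\dist(\C,\U)\le\theta$. Then some rank-$k$ projection $\U'$ satisfies $\mE\bullet(\U-\cZ_\theta(\U'))\le2\|\mE\|s^4/\theta^2$.
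\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $\C\x\x^\top\mP+\mP\x\x^\top\C$ has nuclear norm $2\|\C\x\|\|\mP\x\|\le1$.

(b) Put $\D=\C+\theta\mP$ and $\D'=\theta\C+\mP$. Comparing blocks shows that
\begin{align*}
\cZ_\theta(\W)&=\D\W\D+(1-\theta^2)\,\C(\I-\W)\C,\\
\I-\cZ_\theta(\W)&=\D'(\I-\W)\D'+(1-\theta^2)\,\mP\W\mP .
\end{align*}
Both are positive semidefinite. Also $\trace\cL_\theta(\W-\C)=\theta^2\trace(\W-\C)=0$. So the eigenvalues of $\cZ_\theta(\W)$ lie in $[0,1]$ and sum to $k$, and we can sample $k$ eigenvectors with these inclusion probabilities \cite{WK08}. This takes $O(dk^2)$ operations, since the range of $\cZ_\theta(\W)$ lies in the sum of the ranges of $\C$ and $\W$. Finally, $k-\C\bullet\cZ_\theta(\W)=\theta^2(k-\C\bullet\W)$.

(c) Let $\phi_j$ be the nonzero principal angles between $\C$ and $\U$. There are orthonormal vectors $\va_j$ in the range of $\C$ and $\vb_j$ in the range of $\mP$ such that $\U$ arises from $\C$ by replacing each $\va_j$ with $\vu_j=\cos\phi_j\,\va_j+\sin\phi_j\,\vb_j$. Hence
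\[
\U-\C=\sum_j\Big[\sin^2\phi_j\,(\vb_j\vb_j^\top-\va_j\va_j^\top)+\sin\phi_j\cos\phi_j\,(\va_j\vb_j^\top+\vb_j\va_j^\top)\Big].
\]
Define $\U'$ in the same way, using angles $\phi'_j\in[0,\pi/2]$ with $\sin\phi_j'=\sin\phi_j/\theta$. The map $\cL_\theta$ multiplies diagonal blocks by $\theta^2$ and off-diagonal blocks by $\theta$. Therefore
\[
\U-\cZ_\theta(\U')=\sum_j\sin\phi_j\,(\cos\phi_j-\cos\phi_j')(\va_j\vb_j^\top+\vb_j\va_j^\top),
\]
and $0\le\cos\phi_j-\cos\phi'_j\le1-\cos\phi_j'\le\sin^2\phi_j/\theta^2$. The vector $\vv_j=-\sin\phi_j\,\va_j+\cos\phi_j\,\vb_j$ is orthogonal to the range of $\U$, which is invariant under $\mE$. So $\vu_j^\top\mE\vv_j=0$, and
\[
\va_j^\top\mE\vb_j=\sin\phi_j\cos\phi_j\,(\vu_j^\top\mE\vu_j-\vv_j^\top\mE\vv_j)\le\|\mE\|\sin\phi_j .
\]
The claim follows from $\sum_j\sin^4\phi_j\le s^4$.
\end{proof}

\begin{lemma}[regret of Algorithm \ref{alg:local}]\label{lem:local}
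Fix $\alpha\in(0,1]$ and let $\mu=\alpha^2/(4kr)$. Fix an anchor $\C$ and vectors $\x_1,\dots,\x_n$ of norm at most $1$, with $n\le N$. Let $\U$ be the leader of $\mE=\sum_t\x_t\x_t^\top$, and let $\bar n\ge\max\{n,r\|\mE\|\}$. Then
\[
\E\Big[\mE\bullet\U-\sum_t\x_t^\top\W_t\x_t\Big]\le\frac{8\alpha\bar n}{r}\dist(\C,\U)^2+O\Big(\frac{r\Lambda^2}{\alpha^2}\Big).
\]
If $k=1$ and each copy is the ensemble of Fact \ref{fact:base}, the same bound holds without the expectation with probability at least $1-2p$, with $\log d\log N+\log(1/p)$ in place of $\Lambda^2$.
\end{lemma}
\begin{proof}
Since $\cL_\theta$ is self-adjoint,
\[
g_{t,\theta}:=\x_t^\top(\cZ_\theta(\W_{t,\theta})-\C)\x_t=\cL_\theta(\x_t\x_t^\top)\bullet(\W_{t,\theta}-\C).
\]
By Lemma \ref{lem:zoom}(a), $|g_{t,\theta}|\le\theta$. Thus $|\ell_{t,\theta}|\le2\theta$ and $|\mu\ell_{t,\theta}|\le1/2$. Let $f_t=\sum_\theta p_{t,\theta}\ell_{t,\theta}$. On round $t$ the total weight is multiplied by $1+\mu f_t\le e^{\mu f_t}$. Comparing it with a single weight, and using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, gives for every $\theta\in\Theta$
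\begin{equation}\label{eq:prod}
\sum_tf_t\ge\sum_tg_{t,\theta}-5\mu k\theta^2n-\frac{\log|\Theta|}{\mu}.
\end{equation}

Write $s=\dist(\C,\U)$. If $s^2>\alpha$, choose $\theta=1$ and $\U'=\U$. Otherwise choose the smallest $\theta\in\Theta$ with $\theta^2\ge s^2/\alpha$, and take $\U'$ from Lemma \ref{lem:zoom}(c). In both cases
\[
\theta^2\le4s^2/\alpha+N^{-2}\qquad\text{and}\qquad\mE\bullet(\U-\cZ_\theta(\U'))\le2\alpha\|\mE\|s^2 .
\]
Let $R$ be the regret of copy $\theta$ on its own gain matrices. Comparing that copy with $\U'$ gives $\sum_tg_{t,\theta}\ge\mE\bullet(\cZ_\theta(\U')-\C)-8\theta R$. With \eqref{eq:prod} we obtain
\begin{equation}\label{eq:path}
\mE\bullet(\U-\C)-\sum_tf_t\le2\alpha\|\mE\|s^2+8\theta R+5\mu k\theta^2n+\frac{\log|\Theta|}\mu .
\end{equation}
The gain matrices of the copy are oblivious and lie between $\frac38\I$ and $\frac58\I$, so $\E R\le\Lambda\sqrt n$. Moreover
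\[
8\theta\Lambda\sqrt n\le\mu k\theta^2n+\frac{16\Lambda^2}{\mu k},\qquad6\mu k\theta^2n\le\frac{6\alpha ns^2}r+2 .
\]
So the right side of \eqref{eq:path} has expectation at most $8\alpha\bar ns^2/r+O(r\Lambda^2/\alpha^2)$.

Let $X_t=\x_t^\top(\W_t-\C)\x_t$, and let $\E_t$ condition on everything before the draw in line 5 of round $t$. Then $\E_tX_t=\sum_\theta p_{t,\theta}g_{t,\theta}\ge f_t$, which proves the first claim.

For the second claim, note that $|X_t|\le1$ and $X_t^2\le k-\C\bullet\W_t$. Lemma \ref{lem:zoom}(b) gives $\E_tX_t^2\le k\sum_\theta p_{t,\theta}\theta^2$, so
\[
\E_te^{-\mu X_t}\le1-\mu\E_tX_t+\mu^2\E_tX_t^2\le e^{-\mu f_t}.
\]
By Markov's inequality, $\sum_t(f_t-X_t)\le\log(1/p)/\mu$ with probability at least $1-p$. Combine this with \eqref{eq:path} and the high-probability bound on $R$.
\end{proof}

\subsection{Improving the anchor}
We first record a standard property of the sketch.

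\begin{lemma}\label{lem:sketch}
Let $0\preceq\M\preceq3\I$ with $\trace\M\le3\kappa r$, and let $\xi,p\in(0,1)$. For a suitable $m=O(\kappa r\xi^{-2}\log^2(d/p))$, and for all larger $m$, we have $\|\M^{1/2}(\Phi^\top\Phi-\I)\M^{1/2}\|\le\xi$ with probability at least $1-p$.
\end{lemma}
\begin{proof}
Let $\z_1,\dots,\z_{d'}$ be the images under $\M^{1/2}$ of the signed Hadamard rows. Each is a Rademacher sum of vectors whose squared norms add up to $\trace\M$. By Hoeffding's inequality in Hilbert space \cite{Pinelis94}, with probability at least $1-p/2$ all of them satisfy $\|\z_j\|^2\le B:=6\kappa r\log(4d'/p)$. Fix such signs. The average of $\z_j\z_j^\top$ over all $j$ is $\M$, and $\M^{1/2}\Phi^\top\Phi\M^{1/2}$ is the average of $m$ independent samples. By the matrix Bernstein inequality \cite{Tropp12}, they differ by more than $\xi$ with probability at most $2d\exp(-m\xi^2/(7B))$.
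\end{proof}

Because only the complement of the anchor is compressed, the error caused by the sketch is proportional to the error of the anchor. The next lemma makes this precise. It does not require the anchor to be accurate, which is why no warm start is needed.

\begin{lemma}\label{lem:anchor}
Let $\gamma=1/(2\kappa)$ and $0<\xi\le\gamma/4$. Let $\mE,\mE'\succeq0$ have norm at most $1$, trace at most $r$, and gap at least $\gamma$, with leaders $\U,\U'$. Fix an anchor $\C$ and form $\Psi$ by \eqref{eq:psi}, with $m$ as in Lemma \ref{lem:sketch}. Let $\V$ hold $k$ orthonormal leading eigenvectors of $\Psi\mE\Psi^\top$. With probability at least $1-p$, every rank-$k$ projection $\C^+$ whose range contains the columns of $\Y=\mE'\Psi^\top\V$ satisfies
\[
\dist(\C^+,\U')\le\gamma^{-1}\dist(\U,\U')+4\xi\gamma^{-5/2}\dist(\C,\U).
\]
\end{lemma}
\begin{proof}
Let $s=\dist(\C,\U)=\|\mP\U\|_F$ and $\Delta=\mP(\Phi^\top\Phi-\I)\mP$, so that $\Psi^\top\Psi=\I+\Delta$. Let $\Pi$ project onto the range of $\mP\U$. Apply Lemma \ref{lem:sketch} to $\M=\mP(\mE+\mE')\mP+\Pi$, whose trace is at most $2r+k\le3\kappa r$. Any matrix $\B$ with $\B\B^\top\preceq\M$ is $\M^{1/2}$ times a contraction, and this applies to $\mP\mE^{1/2}$, $\mP\mE'^{1/2}$ and $\Pi$. Since $\mP\U=\Pi\mP\U$, with probability at least $1-p$ we have
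\begin{equation}\label{eq:embed}
\|\B\Delta\B'\|\le\xi,\qquad\|\B\Delta\U\|_F\le\xi s\qquad\text{for all }\B,\B'\in\{\mE^{1/2},\mE'^{1/2}\}.
\end{equation}

\textit{The sketched leader.} Let $\tilde\mE=\mE^{1/2}(\I+\Delta)\mE^{1/2}$, with leader $\tilde\U$. Since $\U$ commutes with $\mE^{1/2}$, \eqref{eq:embed} gives $\|\tilde\mE-\mE\|\le\xi$ and $\|(\tilde\mE-\mE)\U\|_F\le\xi s$. In particular $\gap(\tilde\mE)\ge\gamma/2$. Let $(\lambda,\vu)$ be one of the top $k$ eigenpairs of $\mE$, and let $(\tilde\lambda,\vv)$ be an eigenpair of $\tilde\mE$ outside the top $k$. Then $\vv^\top(\mE-\tilde\mE)\vu=(\lambda-\tilde\lambda)\vv^\top\vu$ and $\lambda-\tilde\lambda\ge\gamma/2$. Squaring and summing over all such pairs yields
\begin{equation}\label{eq:dk}
\|(\I-\tilde\U)\U\|_F\le2\xi s/\gamma .
\end{equation}

\textit{The lift.} The leading right and left singular spaces of $\Psi\mE^{1/2}$ are the ranges of $\tilde\U$ and $\V$. Hence $\Psi\mE^{1/2}\tilde\U=\V\V^\top\Psi\mE^{1/2}\tilde\U$. Let $\R$ and $\R'$ be the pseudo-inverses of $\mE^{1/2}\U$ and $\mE'\U'$. They satisfy $\mE^{1/2}\R=\U$, $\mE'\R'=\U'$, $\|\R\|\le\gamma^{-1/2}$ and $\|\R'\|\le\gamma^{-1}$. Define
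\begin{equation}\label{eq:X}
\X:=\mE'(\I+\Delta)\mE^{1/2}\tilde\U\R=\Y\cdot\V^\top\Psi\mE^{1/2}\tilde\U\R .
\end{equation}
Then $\X-\mE'\U=\mE'\Delta\U-\mE'(\I+\Delta)\mE^{1/2}(\I-\tilde\U)\U\R$. By \eqref{eq:embed} and \eqref{eq:dk},
\[
\|\X-\mE'\U\|_F\le\xi s+(1+\xi)\cdot2\xi s\gamma^{-3/2}\le4\xi s\gamma^{-3/2}.
\]
Also $\U'-\mE'\U\R'=\mE'(\I-\U)\U'\R'$ has Frobenius norm at most $\dist(\U,\U')/\gamma$. Therefore
\[
\|\U'-\X\R'\|_F\le\gamma^{-1}\dist(\U,\U')+4\xi s\gamma^{-5/2}.
\]
By \eqref{eq:X}, $(\I-\C^+)\X=0$. So $\dist(\C^+,\U')=\|(\I-\C^+)(\U'-\X\R')\|_F$ obeys the same bound.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg:main}}

\begin{proof}[Proof of Theorem \ref{thm:upper} in exact arithmetic]
By construction, $T=O(\log N)$, $t_1<Kn_0$, and $Kt_i\le t_{i+1}\le2Kt_i$ for $1\le i<T$. Assumption \ref{ass:gap} and Weyl's inequality give
\[
\|\mE_i\|\le\frac{t_i}r,\qquad\trace\mE_i\le t_i,\qquad\gap(\mE_i)\ge\frac{t_i}{\kappa r}-\frac{t_{i-1}}r\ge\frac{t_i}{2\kappa r}.
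\]
Let $\U_i$ be the leader of $\mE_i$ and $\U_*$ the leader of $\mS_N$. Put
\[
a_i=\dist(\C_i,\U_i),\qquad b_i=\dist(\U_i,\U_*).
\]
The regret is the sum over epochs of the regret against $\U_i$, minus $\sum_i\mE_i\bullet(\U_i-\U_*)$. The anchor $\C_i$ is independent of the randomness used in epoch $i$. So Lemma \ref{lem:local}, with $\bar n=t_i$, and \eqref{eq:curv} give
\begin{equation}\label{eq:total}
\E[\regret]\le\frac{8\alpha}r\,\E\sum_it_ia_i^2-\frac1{2\kappa r}\sum_it_ib_i^2+O\Big(\frac{Tr\Lambda^2}{\alpha^2}\Big).
\end{equation}

Apply Lemma \ref{lem:anchor} to $r\mE_i/t_i$ and $r\mE_{i+1}/t_{i+1}$, with $\xi=\gamma^{5/2}/(16K)$ and failure probability $N^{-2}$. Our choice of $m$ is large enough for this. Suppose that all these applications succeed. By the triangle inequality, for $i\le T-2$,
\[
a_{i+2}\le\frac{a_i}{4K}+2\kappa(b_i+b_{i+1})+(b_{i+1}+b_{i+2})\le\frac{a_i}{4K}+3\kappa(b_i+b_{i+1}+b_{i+2}).
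\]
Squaring and using $t_{i+2}\le4K^2t_i$ gives
\[
t_{i+2}a_{i+2}^2\le\tfrac12t_ia_i^2+216\kappa^2K^2\sum_{j=i}^{i+2}t_jb_j^2 .
\]
We sum over $i$, and use $a_1^2,a_2^2\le k$, $K\le3\kappa$ and $t_1+t_2\le27\kappa^2n_0$. This yields
\[
\sum_it_ia_i^2\le54\kappa^2kn_0+12000\kappa^4\sum_it_ib_i^2 .
\]
Since $8\alpha\cdot12000\kappa^4\le1/(2\kappa)$, it follows that
\begin{equation}\label{eq:cancel}
\frac{8\alpha}r\sum_it_ia_i^2-\frac1{2\kappa r}\sum_it_ib_i^2\le\frac{kn_0}r .
\end{equation}
Some sketch fails with probability at most $T/N^2$, and always $\sum_it_ia_i^2\le2kN$. Failures therefore add $O(k)$ to \eqref{eq:total}, and the bound in expectation follows.

For the high-probability bound, use Lemma \ref{lem:anchor} and the second part of Lemma \ref{lem:local} with failure parameter $p/(3T)$, enlarging $m$ accordingly. A union bound gives \eqref{eq:total} without expectations, together with \eqref{eq:cancel}.

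At any time the algorithm holds $O(\log N)$ matrices of size $d\times k$, one matrix of order $k+m=O(m)$, the weights, and the $d$ signs and $m$ row indices of one sketch. This is $O(dk\log N+m^2)$ numbers.
\end{proof}

\subsection{Finite precision}\label{sec:bits}
Theorem \ref{thm:lower} counts bits, so we complete the proof of Theorem \ref{thm:upper} by showing that short numbers suffice. Here $\mathrm{poly}$ denotes a polynomial in $d,N,\kappa,r$. After each round, we round every stored real number to a multiple of $\tau=(dN\kappa r)^{-c}$, for a large constant $c$. A stored subspace is the span of a rounded orthonormal basis. Weights are stored through their logarithms, and a step size $\eta$ is stored as $\eta/(1+\eta)$. All stored numbers then have magnitude at most $\mathrm{poly}$.

The log-weights, $\Psi_i\mE_i\Psi_i^\top$ and $\Y_i$ are running sums, so rounding changes their entries by at most $N\tau$. The normalized sketched matrix has gap at least $\gamma/2$. By the Davis--Kahan theorem, the computed $\V_i$ is thus within $\mathrm{poly}\cdot\tau$ of an orthonormal basis of the exact leading space. By \eqref{eq:X}, the matrix $\X\R'$ in Lemma \ref{lem:anchor} is $\Y$ times a matrix of norm at most $2\gamma^{-3/2}$. So that lemma holds with an additional error $\mathrm{poly}\cdot\tau$. Together these errors add $\mathrm{poly}\cdot\tau\le1$ to the regret bound.

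The base learner needs a different argument, because Oja's iteration can amplify errors exponentially. We hide the rounding in a little noise. Let $\A_t$ be the gain matrices of one copy, and give it $\A_t+\sigma\mH_t$ instead. Here $\sigma=(dN)^{-3}$, and the $\mH_t$ are independent symmetric matrices with density proportional to $e^{-\|\mH\|_F^2/2}$. Only the product of $\mH_t$ with the current basis is needed, and by rotation invariance it can be sampled in $O(dk^2)$ operations. Since $\E\|\mH_t\|_F\le d$, the new gains all lie between $\frac14\I$ and $\frac34\I$, except with probability $8/(dN)^2$. They are still oblivious. So the exact iteration on the new gains has expected regret at most $\Lambda\sqrt n+O(1)$, measured on the gains $\A_t$.

Outside the exceptional event each update is well conditioned. Hence the stored subspace after round $t$ is the exact update of the previous stored subspace, followed by an orthogonal map $\Q_t$ with $\|\Q_t-\I\|_F\le\mathrm{poly}\cdot\tau$. This map also absorbs the rounding of $\eta$. Let $\Q_0$ account for rounding the initial subspace. Once the exceptional event occurs we put $\Q_t=\I$ in the analysis, at a cost of $O(1)$ in expected regret.

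Let $\mO_t=\Q_{t-1}\cdots\Q_0$. By induction, the stored subspace on round $t$ is the image under $\mO_t$ of the \textit{exact} iterate for the gains
\[
\mO_t^\top(\A_t+\sigma\mH_t)\mO_t=\A_t+\sigma\mH'_t,\qquad\mH'_t:=\mO_t^\top\mH_t\mO_t+\frac{\mO_t^\top\A_t\mO_t-\A_t}{\sigma}.
\]
Condition on $\eta$, the initial subspace and $\mH_1,\dots,\mH_{t-1}$. Then $\mH_t'$ has the law of $\mH_t$, shifted by a matrix of Frobenius norm at most $\mathrm{poly}\cdot\tau$. So the joint law of $\eta$, the initial subspace and $(\mH'_t)_t$ is within total variation $\mathrm{poly}\cdot\tau$ of the law with $(\mH_t)_t$ in place of $(\mH'_t)_t$. The regret on the gains $\A_t$ is at most $kN$ in absolute value, and the maps $\mO_t$ change it by $\mathrm{poly}\cdot\tau$. The rounded base learner therefore has expected regret $\Lambda\sqrt n+O(1)$, which is all that Lemma \ref{lem:local} uses. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
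We hide a vector $\y$ in the leader. The first part of the stream comes from random subspaces that contain the leader. Each subspace is used for a long time, so that only a small multiple of $\log N$ of them appear, and yet the gap stays open. With $r^2$ bits, each subspace can improve the learner's estimate of $\y$ by only a constant factor. The second part of the stream rewards knowledge of $\y$, but too faintly to teach it.

Put $n=8r$. Let $d\y$ be Lebesgue measure on $\reals^n$, scaled so that a ball of radius $\rho$ has measure $\rho^n$. For a measurable $\varphi:\reals^n\to[0,1]$ define
\[
[\varphi]:=\sup_B\ \rho^{-4r}\int_B\varphi\,d\y,
\]
where $B$ ranges over all balls and $\rho$ is the radius of $B$. This functional is convex. If $\varphi$ vanishes outside a ball of radius $s$, then $[\varphi]\le s^{4r}$, since $\min\{\rho,s\}^{8r}\le(\rho s)^{4r}$.

\begin{lemma}\label{lem:spread}
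Let $r\ge2$, and let $\G\in\reals^{r\times n}$ have independent standard Gaussian entries. For $v\in[M]$ let $[\varphi_v]\le A$, and let $h_v(\G,\vb)\ge0$ be measurable with $\sum_vh_v=1$. Then
\[
\psi(\y):=\E_\G\sum_vh_v(\G,\G\y)\varphi_v(\y)\qquad\text{satisfies}\qquad[\psi]\le2^{14r}M^{1/r}A .
\]
\end{lemma}
\begin{proof}
Fix a ball $B$ of radius $\rho$. Let $\nu_v$ be the measure $\varphi_v1_B\,d\y$, and let $q_{v,\G}$ be the Lebesgue density on $\reals^r$ of its image under $\G$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\int_B\psi\,d\y\le\E\int_{\G B}\max_vq_{v,\G}\,d\vb\le\big(\E\,\mathrm{vol}(\G B)\big)^{1-1/r}\Big(\sum_v\E\int q_{v,\G}^r\,d\vb\Big)^{1/r}.
\end{equation}
The unit ball of $\reals^r$ has volume at most $(2\pi e/r)^{r/2}$, and Hadamard's inequality gives $\E\det(\G\G^\top)^{1/2}\le n^{r/2}$. Hence $\E\,\mathrm{vol}(\G B)\le(12\rho)^r$.

Now fix $v$ and drop it from the notation. Let $Q_\delta$ be the centered cube of side $\delta$ in $\reals^r$. By Lebesgue's differentiation theorem and Fatou's lemma,
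\[
\E\int q_\G^r\,d\vb\le\liminf_{\delta\to0}\int\frac{\Pr\big(\G(\y_j-\y_1)\in Q_\delta\text{ for }2\le j\le r\big)}{\delta^{r(r-1)}}\,d\nu(\y_1)\cdots d\nu(\y_r).
\]
Let $s_j$ be the distance from $\y_j$ to the affine span of $\y_1,\dots,\y_{j-1}$. The Gram determinant of the vectors $\y_j-\y_1$ is $\prod_{j\ge2}s_j^2$. So the Gaussian vector $(\G(\y_j-\y_1))_{j\ge2}$ has density at most $\prod_{j\ge2}s_j^{-r}$, and
\begin{equation}\label{eq:replica}
\E\int q_\G^r\,d\vb\le\int\prod_{j=2}^rs_j^{-r}\,d\nu(\y_1)\cdots d\nu(\y_r).
\end{equation}

Let $F$ be an affine subspace of dimension at most $r$ that meets $B$, and let $s_F(\y)\le2\rho$ be the distance from $\y\in B$ to $F$. For $0<s\le2\rho$, the projection of $B$ onto $F$ is covered by at most $(4\rho/s)^r$ balls of radius $s$. Doubling their radii covers the points of $B$ with $s_F\le s$. Hence $\nu\{s_F\le s\}\le(4\rho/s)^rA(2s)^{4r}=A(64\rho s^3)^r$. Summing over $s=2\rho,\rho,\rho/2,\dots$ gives
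\[
\int s_F^{-r}\,d\nu\le\sum_s(2/s)^rA(64\rho s^3)^r\le A(1024\rho^3)^r .
\]
Integrate \eqref{eq:replica} over $\y_r,\dots,\y_2$ in this order, and use $\nu(B)\le A\rho^{4r}$. The result is at most $A^r\rho^{4r}(1024\rho^3)^{r(r-1)}$. Substituting in \eqref{eq:holder} gives $\int_B\psi\,d\y\le12288^{r-1}M^{1/r}A\rho^{4r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $c_\epsilon$ large, which forces $r$ and $N/r$ to be large. Let the algorithm use $b\le(dk+r^2)/c_\epsilon$ bits. Then $b\le r^2$ or $b\le2dk/c_\epsilon$. In each case we give a random sequence that violates Assumption \ref{ass:gap} with probability at most $N^{-2}$, and on which the expected regret is $\Omega((N/r)^{1/2-\epsilon})$. Since the regret is at most $N$, the theorem follows by averaging. By fixing its random bits, we may assume that the algorithm is deterministic.

\medskip\noindent\textbf{The case $b\le r^2$.}
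Let $J=\lceil2^{200/\epsilon}\rceil$. All data lies in $\reals^{k-1}\times\reals\times\reals^n$, which has dimension $8r+k\le d$. Draw $\y$ uniformly from the unit ball of $\reals^n$, and define
\[
\vu_\y=\frac{(1,\y)}{\sqrt{1+\|\y\|^2}},\qquad\U_\y=\I_{k-1}\oplus\vu_\y\vu_\y^\top,\qquad\mT_\y(\va,a,\z)=\z-a\y .
\]
The kernel of $\mT_\y$ is the range of $\U_\y$. Its nonzero singular values lie in $[1,\sqrt2]$, because $\mT_\y\mT_\y^\top=\I+\y\y^\top$. The parallelogram spanned by $(1,\y)$ and $(1,\y')$ has area at least $\|\y-\y'\|$, so on the unit ball
\begin{equation}\label{eq:chart}
\dist(\U_\y,\U_{\y'})\ge\|\y-\y'\|/2 .
\end{equation}

\textit{The stream.} Let $L\ge1$ be the largest integer with $100rJ^{L-1}\le N$. The first part has $L$ stages, and stage $i$ has $25$ phases of $rJ^{i-1}$ rounds each. For each phase we draw a fresh standard Gaussian matrix $\G\in\reals^{r\times n}$. The vectors of the phase are independent and uniform on the unit sphere of
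\[
\ker(\G\mT_\y)=\{(\va,a,\z):\G\z=a\,\G\y\}.
\]
This subspace has dimension $7r+k$ and contains the range of $\U_\y$. It depends on $\y$ only through $\G\y$. Stages $1,\dots,i$ take at most $50rJ^{i-1}$ rounds, so the first part takes at most $N/2$.

The remaining vectors are i.i.d.\ given $\y$. Let $\beta=\sqrt{r/N}$ and $Z=n+1+3(k-1)$, so that $8r\le Z\le11r$. Each of the first $k-1$ coordinate vectors has probability $3/Z$. With the remaining probability, $\x$ is drawn from the unit sphere of $\reals\times\reals^n$ with density
\[
1+\beta\big((n+1)(\vu_\y^\top\x)^2-1\big)
\]
relative to the uniform measure. By the fourth moments of the sphere, the second-moment matrix in this part is
\begin{equation}\label{eq:final}
\frac1Z\Big(3\I_{k-1}\oplus\Big[\Big(1-\frac{2\beta}{n+3}\Big)\I+\frac{2\beta(n+1)}{n+3}\vu_\y\vu_\y^\top\Big]\Big).
\end{equation}
Its leader is $\U_\y$, and its gap is at least $\beta/(11r)$.

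\textit{The stream is gapped.} Let $\Sigma_t$ be the second-moment matrix of $\x_t$ given $\y$ and the Gaussian matrices. It has norm at most $1/(2r)$ and commutes with $\U_\y$. For such a matrix, call its smallest eigenvalue on the range of $\U_\y$, minus its largest eigenvalue on the complement, its \textit{margin}. The margin is superadditive, equals the gap when positive, and is nonnegative for each $\Sigma_t$.

The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+\sqrt r$ of $\sqrt p$, except with probability $2e^{-r/2}$ \cite{DS01}. Since $N\le e^{r/c_\epsilon}$, with probability at least $1-N^{-3}$ the matrices $\G_1,\dots,\G_{25}$ of every stage satisfy $\|\G_j\|\le5\sqrt r$ and $\sum_j\G_j^\top\G_j\succeq r\I$. If $\Pi_j$ projects onto $\ker(\G_j\mT_\y)$, then
\[
\sum_j(\I-\Pi_j)\succeq\sum_j\frac{\mT_\y^\top\G_j^\top\G_j\mT_\y}{\|\G_j\mT_\y\|^2}\succeq\frac{\I-\U_\y}{50}.
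\]
So the sum of $\Sigma_t$ over stage $i$ has margin at least $rJ^{i-1}/(50(7r+k))\ge J^{i-1}/400$. If stage $i$ is the last one completed by a time $t\ge25r$, then $t\le100rJ^i$. Hence
\[
\gap\Big(\sum_{s\le t}\Sigma_s\Big)\ge\frac{t}{40000Jr}\qquad\text{for all }t\ge25r .
\]
The summands of $\mS_t$ are conditionally independent, have norm at most $1$, and live in dimension at most $N$. By the matrix Bernstein inequality,
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\mS_t-\sum_{s\le t}\Sigma_s\Big\|>\frac t{160000Jr}\Big)\le2N\exp\Big(-\Omega\Big(\frac t{J^2r}\Big)\Big)\le N^{-4}
\end{equation}
for $t\ge c_\epsilon r\log N$. So Assumption \ref{ass:gap} holds with $\kappa=80000J\le c_\epsilon$, with probability at least $1-N^{-2}$.

\textit{The learner cannot locate the leader.} Fix a round $t$ in the second part and a number $\zeta>0$. Let $\mathcal E$ be the event $\dist(\W_t,\U_\y)\le\zeta$. Let $\Pr_0$ denote the law of the stream with $\beta$ replaced by $0$. Under $\Pr_0$ the second part is independent of $\y$ and of the first part.

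Let $\varphi_{j,v}(\y)$ be the $\Pr_0$-probability of $\mathcal E$ given $\y$, when the algorithm is started in state $v$ after phase $j$. Set it to zero outside the unit ball. By \eqref{eq:chart}, for a fixed $\W$ the points $\y$ with $\dist(\W,\U_\y)\le\zeta$ lie in a ball of radius $4\zeta$. After the last phase, $\varphi_{25L,v}$ is an average of indicators of such sets, so $[\varphi_{25L,v}]\le(4\zeta)^{4r}$.

The law of the state at the end of a phase depends only on the state $w$ at its start and on $(\G,\G\y)$. Thus
\[
\varphi_{j-1,w}(\y)=\E_\G\sum_vh_{j,w,v}(\G,\G\y)\,\varphi_{j,v}(\y)
\]
for some transition probabilities $h_{j,w,v}$. There are at most $2^{r^2}$ states. Applying Lemma \ref{lem:spread} once for each phase, from the last to the first, and then integrating over the unit ball, gives
\[
{\Pr}_0(\mathcal E)\le2^{375Lr}(4\zeta)^{4r}.
\]
Choose $\zeta$ by $(4\zeta)^4=e^{-4}2^{-375L}$, so that $\Pr_0(\mathcal E)\le e^{-4r}$.

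Under the uniform measure on the sphere, $(n+1)(\vu_\y^\top\x)^2$ has mean $1$ and variance at most $2$. So the likelihood ratio of the true law to $\Pr_0$ has second moment at most $(1+2\beta^2)^N\le e^{2r}$. By Cauchy--Schwarz, $\Pr(\mathcal E)\le e^r\cdot e^{-2r}\le1/2$.

\textit{The regret.} Comparing with $\U_\y$ gives $\E[\regret]\ge\sum_t\E[\Sigma_t\bullet(\U_\y-\W_t)]$. Every term is nonnegative, because every margin is. In the second part, \eqref{eq:curv} and \eqref{eq:final} show that each term is at least $\frac\beta{11r}\cdot\frac{\zeta^2}2$. Since $L\le1+\log_J(N/r)$, our choice of $J$ gives $\zeta^2=\Omega((N/r)^{-\epsilon})$. Therefore
\[
\E[\regret]\ge\frac{\zeta^2}{44}\sqrt{\frac Nr}=\Omega\big((N/r)^{1/2-\epsilon}\big).
\]

\medskip\noindent\textbf{The case $b\le2dk/c_\epsilon$.}
Let $\U$ be a uniformly random rank-$k$ projection of $\reals^d$. Draw the $\x_t$ independently from the sphere of radius $\sqrt{k/(2r)}$ in its range. Then $\Sigma_t=\U/(2r)$, and \eqref{eq:bern} again gives Assumption \ref{ass:gap}. For a fixed $\W$, the quantity $\sqrt{\W\bullet\U}$ is a $1$-Lipschitz function of the random rotation defining $\U$, and its mean is at most $k/\sqrt d\le\sqrt k/3$. By concentration on $SO(d)$ \cite{Meckes19}, $\Pr(\W\bullet\U\ge k/2)\le e^{-\Omega(dk)}$. On each round the algorithm has at most $2^b$ possible predictions, so a union bound gives $\Pr(\W_t\bullet\U\ge k/2)\le1/2$. Hence $\E[\W_t\bullet\U]\le3k/4$, and $\E[\regret]\ge Nk/(8r)$.
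\end{proof}

\section{Discussion}
The two rates proved in \cite{Garber19} behave differently once the stochastic model is removed. The rate $\sqrt N$ is always available in linear memory \cite{BGHS26}. The poly-logarithmic rate has a further price of about $r^2$ bits, which is negligible for data of low effective rank and quadratic in $d$ for nearly isotropic data.

Our bounds match in $d$, $k$ and $r$ up to logarithmic factors, but not in $\kappa$. The powers of $\kappa$ in Theorem \ref{thm:upper} are large, and we have not tested the algorithm empirically. Theorem \ref{thm:lower} needs $\kappa$ to be a large constant. It leaves open whether there is a critical relative gap above which near-linear memory gives logarithmic regret at every effective rank. It would also be useful to remove the need to know $N$, $r$, $\kappa$ and $n_0$ in advance.

\end{document}
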